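\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\hh}{\hat{h}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\eps}{\epsilon}

\title{Universal density estimation from an individual sequence\\
and a fixed number of independent observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unknown density $f$ on $\R^d$ is to be estimated from (i) an individual
sequence whose limiting relative frequencies are given by $f$, and (ii) a
fixed number $m$ of independent observations from $f$. With either source
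alone, the worst-case error is bounded away from zero. We show that with
both, the expected $L_1$ or Hellinger error can be made at most
$84/\sqrt m$ in the limit of a long sequence. This holds for every density
in every dimension, with no regularity assumption. The order $m^{-1/2}$ is
optimal, even for sample paths of ergodic processes. The upper bound comes
from a finite-sample oracle inequality for nested histograms whose remainder
does not depend on their number. For every functional on every family of
densities, we then bound the best limiting accuracy above and below by one
two-point modulus. Finally, we find the order of the shortest list of
estimates that can replace the independent observations, for densities on
$[0,1]$ with a known bound on $\int f\log f$.
\end{abstract}

\section{Introduction}

The theory of density estimation usually starts from independent
observations with common density $f$. In that setting histograms are $L_1$
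consistent for every $f$, but no sample size guarantees a given accuracy.
Devroye \cite{Dev83} showed that the worst-case error of any procedure stays
bounded away from zero, even over densities on $[0,1]$ that are bounded by
two. Rates of convergence require further assumptions such as smoothness,
and the resulting rates deteriorate with the dimension.

For dependent data even consistency is in question. There are positive
results for stationary ergodic processes having suitable conditional
densities; see Gy\"orfi \cite{Gyo81} and D\k{e}bowski \cite{Deb22}. On the
other hand, Adams and Nobel \cite{AdaNob98} proved that every density
estimation procedure fails for some stationary ergodic process, and Nobel
\cite{Nob99} did the same for regression and classification.

Nobel, Morvai and Kulkarni \cite{NMK98} removed probability from the model.
Their data form an individual sequence, of which it is known only that its
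relative frequencies converge to those of $f$. They estimated $f$
consistently when a bound on its variation is given, and showed that this is
impossible when the variation is only known to be finite. Regression is
treated in the same way in \cite{MKN99}.

Stochastic assumptions therefore cannot be dropped altogether. Here we ask
how much randomness has to be put back if nothing is assumed about $f$. The
answer is that a number of independent observations of order $\eps^{-2}$ is
necessary and sufficient for limiting error $\eps$ (Corollary \ref{cor1} and
Theorem \ref{thm2}). This number depends neither on the density nor on the
dimension. Once a long individual sequence is available, an arbitrary
density costs as many independent observations as the bias of a coin, up to
a constant factor. One may think of a long simulation run with unknown
mixing time, supplemented by a few exact draws.

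The individual sequence supplies histograms at all dyadic resolutions, and
the independent observations are used to choose among them. Standard
selection rules for $M$ candidates carry a remainder of order
$\sqrt{(\log M)/m}$; see Yatracos \cite{Yat85}, Devroye and Lugosi
\cite{DevLug01} and Birg\'e \cite{Bir06}. In our problem $m$ is fixed and
$M$ must tend to infinity, so such bounds become empty. Weighting the
candidates in advance gives a remainder that depends on the resolution
needed for $f$, and so is not uniform in $f$. Theorem \ref{thm1} has
remainder $O(m^{-1/2})$ for any number of nested histograms. The closest
results we know are those of Kneip \cite{Kne94} and of Bellec and Yang
\cite{BelYan19}, who tune ordered linear smoothers in Gaussian regression at
a cost independent of their number. The proof in \cite{BelYan19} uses the
small metric entropy of an ordered family. That route is closed here, since
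nested histograms can include arbitrarily many nearly singular densities. We
treat the choice of resolution as a change point problem instead.

Theorem \ref{thm3} extends the answer to all functionals on all families of
densities. It shows that Le Cam's two-point lower bound is always attained
in this setting, up to a factor of two and a universal constant in the
argument of the modulus. For independent data alone, a statement of this
kind holds for linear functionals on convex families under mild conditions
\cite{DonLiu91,PolWu19}, and fails in general. Theorem \ref{thm4} returns to
the purely deterministic setting and determines how many estimates must be
listed for one of them to be accurate.

\section{The Setting and Main Results}

For $k\ge0$ let $\pi_k$ be the partition of $\R^d$ into half-open dyadic
cubes of side $2^{-k}$, and let $g\circ\pi_k$ be the function obtained by
averaging $g$ over each cell of $\pi_k$. We identify a density with its
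probability measure. Write
\[
\|f-g\|=\int|f-g|\,dx,\qquad
H(f,g)=\Big(\int(\sqrt f-\sqrt g)^2\,dx\Big)^{1/2},
\]
and recall that $H^2(f,g)\le\|f-g\|\le2H(f,g)$. Throughout, $\rho$ denotes
either one of these two distances.

Let $\hmu_n$ be the empirical measure of the first $n$ terms of a sequence
$\bx=(x_1,x_2,\ldots)$ in $\R^d$. Following \cite{NMK98}, we call $\bx$
\emph{stationary} with \emph{limiting density} $f$, and write
$\bx\in\Omega(f)$, if $\hmu_n(A)\to\int_Af\,dx$ for every dyadic cube $A$.
For $d=1$ this is equivalent to convergence on all intervals. By Scheff\'e's
lemma it is also equivalent to $D(\hmu_n,f)\to0$, where
\[
D(\mu,\nu)=\sum_{k\ge0}2^{-k-2}\sum_{A\in\pi_k}|\mu(A)-\nu(A)|\ \le\ 1 .
\]
By the ergodic theorem, almost every path of a stationary ergodic process
with marginal density $f$ lies in $\Omega(f)$.

A \emph{check sample} from $f$ is a vector $\bY=(Y_1,\ldots,Y_m)$ of
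independent random variables with density $f$. An estimation scheme is a
sequence of measurable rules $\phi_n$, each of which produces an estimate
from $x_1,\ldots,x_n$ and $\bY$, possibly with auxiliary randomization.
Probabilities and expectations refer to $\bY$ and this randomization. When
the sequence is itself random, it is assumed to be independent of both.

Fix positive integers $b_n\to\infty$. For $0\le k\le b_n$ let $\hh_{n,k}$ be
the histogram equal to $2^{kd}\hmu_n(A)$ on each cell $A\in\pi_k$. When $n$
is fixed we write $g_k=\hh_{n,k}$. Thus $g_k\circ\pi_a=g_a$ for $a\le k$.
For a given $\eps>0$, the following four steps select one of these
histograms.

\medskip\noindent
\textbf{Step 1 (landmarks).} Put $k_0=0$. As long as it exists, let $k_i$ be
the least $k\in(k_{i-1},b_n]$ with $\rho(g_k,g_{k_{i-1}})>\eps$. This gives
$k_0<\cdots<k_N$. If $N=0$, select $g_0$ and stop. Otherwise, for
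$1\le i\le N$ let $a_i$ be the largest $k\in[k_{i-1},k_i)$ with
$\rho(g_k,g_{k_i})>\eps$.

\medskip\noindent
\textbf{Step 2 (tests).} Define functions $u_i$ with values in $[-1,1]$, and
a number $v$, by
\[
\begin{array}{lll}
u_i=I\{g_{k_i}>g_{a_i}\}-I\{g_{k_i}>g_{a_i}\}\circ\pi_{a_i},\quad
 & v=m\eps/4,\quad & \mbox{for the $L_1$ distance},\\[4pt]
u_i=(g_{k_i}-g_{a_i})/(g_{k_i}+g_{a_i}), & v=m\eps^2/8, &
 \mbox{for the Hellinger distance},
\end{array}
\]
where $0/0=0$. Let $T_i(\bY)=\sum_{l=1}^mu_i(Y_l)$. Put $\sigma_i=1$ if
$T_i(\bY)\ge3v/4$, and $\sigma_i=-1$ otherwise. The outcome $\sigma_i=1$ is a
vote for the finer histogram.

\medskip\noindent
\textbf{Step 3 (weights).} Let $q=e^{-m\eps^2/32}$. A random \emph{error
pattern} $\xi\in\{0,1\}^N$ is simulated as follows. Draw a sample $\bY^*$ of
size $m$ with replacement from $x_1,\ldots,x_n$. Independently draw
independent Bernoulli$(q)$ variables $\beta_1,\ldots,\beta_N$, and set
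\[
\xi_i=\max\big(I\{T_i(\bY^*)\le v\},\,\beta_i\big).
\]
For positive weights $w=(w_1,\ldots,w_N)$, let $B(w,\xi)$ be the union of
all intervals $J\subseteq\{1,\ldots,N\}$ such that
\begin{equation}\label{bad}
\sum_{i\in J}w_i\xi_i\ \ge\ \frac12\sum_{i\in J}w_i .
\end{equation}
Start from $w=(1,\ldots,1)$. In each round, simulate a fresh pattern $\xi$
and double $w_i$ for every $i\in B(w,\xi)$. The number of rounds is drawn
independently and uniformly from $\{0,\ldots,R-1\}$, where
$R=\lceil q^{-1}\log_2(2N)\rceil$. Call the resulting vector $W$. This step
does not use the check sample.

\medskip\noindent
\textbf{Step 4 (vote).} Let $\hat\jmath$ be the least maximizer of
$S_j=\sum_{i=1}^jW_i\sigma_i$ over $0\le j\le N$. Select
$\hat g(\eps)=g_{k_{\hat\jmath}}$.

\medskip
The value of $\eps$ is chosen by the method of Lepski \cite{Lep90}. Let
$\eps_s=\sqrt{128s/m}$ for $1\le s\le\bar s=\lceil m/32\rceil$, and define
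\begin{equation}\label{scheme}
\hat s=\min\big\{s:\rho(\hat g(\eps_s),\hat g(\eps_{s'}))\le2\eps_{s'}
\mbox{ for all }s\le s'\le\bar s\big\},\qquad
\phi_n^*=\hat g(\eps_{\hat s}).
\end{equation}

\begin{thm}\label{thm1}
Let $x_1,\ldots,x_n$ be arbitrary points of $\R^d$, and let $\bY$ be a check
sample of size $m\ge1$ from an arbitrary density $f$. Put
$\eta_n=\min_{0\le k\le b_n}\rho(\hh_{n,k},f)$. For every $t>0$, with
probability at least $1-e^{-t}$,
\[
\rho(\phi_n^*,f)\ \le\ 193\,\eta_n+34\sqrt{\frac{t+5}{m}} .
\]
In particular $\E\,\rho(\phi_n^*,f)\le193\,\eta_n+84/\sqrt m$.
\end{thm}

\begin{cor}\label{cor1}
For every density $f$ on $\R^d$ and every $\bx\in\Omega(f)$,
\[
\limsup_{n\to\infty}\ \E\,\rho(\phi_n^*,f)\ \le\ \frac{84}{\sqrt m}.
\]
The same bound holds if $\bx$ is replaced by a stationary ergodic process
with marginal density $f$ that is independent of the check sample.
\end{cor}

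The constants have not been optimized. How large $n$ must be depends on the
sequence, and this is unavoidable because a stationary sequence can begin in
any way. The size of the check sample can be fixed in advance.

\medskip\noindent
\textbf{Example:} Let $f$ be a density on $[0,1)$ with finite but unknown
variation $V$. This is the case shown to be impossible in \cite{NMK98}. Let
$x_i\in[0,1)$, and let $\Delta_n$ be the supremum of
$|\hmu_n(A)-\int_Af\,dx|$ over intervals $A$. Then
$\|\hh_{n,k}-f\|\le2^k\Delta_n+2^{-k}V$. Taking $b_n=n$, and noting that
$\Delta_n\ge1/n$, we obtain
\[
\E\|\phi_n^*-f\|=O\big(\sqrt{(V+1)\Delta_n}+m^{-1/2}\big).
\]
The scheme is given neither $V$ nor $\Delta_n$.

\medskip\noindent
\textbf{Example:} Maximizing the likelihood of the check sample does not
satisfy Theorem \ref{thm1} with any constants. Let $\zeta_k(x)=1$ or $-1$
according as the $k$th binary digit of $x\in[0,1)$ is $0$ or $1$. Put
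$p=2^{-m-2}$ and $C_i=[2^{-i-1},2^{-i})$. Let $f_0$ spread mass $p(1-p)^i$
uniformly on $C_i$ for $0\le i<L$, and the remaining mass uniformly on
$[0,2^{-L})$. Let $f=f_0(1+\zeta_{L+1})$. Take $b_n=L+1$ and data for which
$\hh_{n,L+1}=f$, so that $\eta_n=0$. With probability at least $1-m(1-p)^L$
the check sample misses $[0,2^{-L})$. In that case let $i$ be the largest
index for which it meets $C_i$. The histogram $\hh_{n,i}$ equals $f_0$ on
$C_0,\ldots,C_{i-1}$ and $2^{m+1}f_0$ on $C_i$, so its likelihood is at
least twice that of $f$. A level $k\le L$ is therefore selected, and every
such level has $L_1$ error at least one.

\medskip\noindent
\textbf{Remark:} The proofs of Theorem \ref{thm1} and Corollary \ref{cor1}
use no geometry. They apply on any measure space with nested countable
partitions that generate the $\sigma$-field and whose cells have finite
positive measure. For instance, take $\R^d$ times a finite set of labels.
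The excess risk of a plug-in classifier is at most the $L_1$ error of the
joint density, so its limiting expectation is at most $84/\sqrt m$ whenever
the covariates have a density.

\medskip
The rate in Corollary \ref{cor1} cannot be improved, even if the sequence
comes from an ergodic process.

\begin{thm}\label{thm2}
Let $d=1$ and $m\ge1$. For every scheme $\{\phi_n\}$ there is a stationary
ergodic process, whose marginal density $f$ is a step function on $[0,1]$
with values in $[1/2,3/2]$, such that
\begin{equation}\label{lower}
\limsup_{n\to\infty}\ \PP\Big\{\|\phi_n-f\|\ge\frac1{4\sqrt m}\Big\}
\ \ge\ \frac14 .
\end{equation}
The same inequality holds for some individual sequence in $\Omega(f)$.
\end{thm}

Now let $\F$ be any nonempty family of densities on $\R^d$, and let $\theta$
be any map from $\F$ to a metric space $(\Theta,\ell)$. Let $A_m(t)$ be the
infimum of the numbers $c$ for which some $\Theta$-valued scheme
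$\{\psi_n\}$ satisfies
\begin{equation}\label{acc}
\limsup_{n\to\infty}\ \PP\{\ell(\psi_n,\theta(f))>c\}\le e^{-t}
\quad\mbox{for all }f\in\F\mbox{ and }\bx\in\Omega(f).
\end{equation}
Define the modulus
\[
\omega(r)=\sup_{f\in\F}\ \lim_{\gamma\downarrow0}\
\sup\big\{\ell(\theta(g),\theta(f)):g\in\F,\ D(g,f)<\gamma,\ H(g,f)\le r\big\}.
\]
Both quantities may be infinite. In the modulus, the constraint on $D$ says
that the sequence has difficulty separating $g$ from $f$. The constraint on
$H$ says the same of the check sample.

\begin{thm}\label{thm3}
For every $\F$ and $\theta$, and for $3\le t\le4m$,
\[
\frac12\,\omega\Big(\frac12\sqrt{t/m}\Big)\ \le\ A_m(t)\ \le\
\omega\Big(112\sqrt{t/m}\Big).
\]
\end{thm}

\noindent
\textbf{Example:} The best accuracy can be of smaller order than $m^{-1/2}$.
Let $\F$ consist of the densities on $[0,1]$ bounded by two, and let
$\theta(f)=\int f^2dx$. Then
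$\theta(g)-\theta(f)=\int(g-f)^2dx+2\int f(g-f)\,dx$. The first term is at
most $8H^2(g,f)$, and for fixed $f$ the second tends to zero with $D(g,f)$.
Together with the pairs $f=1$, $g=1+r\zeta_k$, this gives
$r^2\le\omega(r)\le8r^2$ for $r\le1$. Hence $A_m(t)$ has exact order $t/m$.

\medskip
With no check sample one may still produce a short list of estimates. Let
$\F_K$ be the family of densities on $[0,1]$ with $\int f\log f\,dx\le K$.
Let $L(K,\eps)$ be the least number of deterministic schemes
$\{\phi_n^{(l)}\}$, using the sequence alone, such that
\[
\limsup_{n\to\infty}\ \min_l\|\phi_n^{(l)}-f\|\le\eps
\quad\mbox{for all }f\in\F_K\mbox{ and }\bx\in\Omega(f).
\]

\begin{thm}\label{thm4}
For $K>0$ and $0<\eps\le1/3$,
\[
\frac{K}{9\eps^2}\ \le\ L(K,\eps)\ \le\ 1+\frac{2K}{\eps^2}.
\]
\end{thm}

In particular, no list of fixed length has accuracy $1/3$ for all densities.
Corollary \ref{cor1} therefore cannot be obtained by first reducing the
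sequence to a bounded number of candidates.

Theorems \ref{thm1} and \ref{thm2} are proved in Sections \ref{PT1} and
\ref{PT2}. Theorems \ref{thm3} and \ref{thm4} share a splicing lemma and are
proved in Section \ref{PT3}.

\section{Proof of Theorem \ref{thm1}}\label{PT1}

Fix $x_1,\ldots,x_n$, and suppose for a moment that $f=g_\tau$ for some
level $\tau$. Down to level $\tau$, a check point chooses its cell as a
random term of $x_1,\ldots,x_n$ would. Inside that cell it is uniformly
distributed. The votes $\sigma_i$ should thus change from $1$ to $-1$ near
$\tau$. Each vote errs with probability at most $q$, but there may be far
more than $1/q$ votes, and the errors before the change may be strongly
dependent. However, the joint law of those errors does not depend on $\tau$
and can be simulated. Step 3 uses this to find weights that work for every
$\tau$.

In the next three lemmas $\eps$ is fixed. The first concerns a single test.
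The $L_1$ test is a centered form of the Scheff\'e test \cite{DevLug01}, and
the Hellinger statistic is the one used by Suresh \cite{Sur21}. What matters
here is that part (b) holds for every configuration of coarse cells.

\begin{lem}\label{tests}
Let $1\le i\le N$.
\begin{enumerate}
\item[(a)] $\PP\{T_i(\bY^*)\le v\}\le q$.
\item[(b)] If $Y_1,\ldots,Y_m$ are independent and each is uniform on some
cell of $\pi_{a_i}$, then $\PP\{T_i(\bY)\ge v/2\}\le q$.
\end{enumerate}
\end{lem}

\noindent\textbf{Proof:}
Write $a=a_i$, $k=k_i$ and $u=u_i$. As $u$ is constant on the cells of
$\pi_k$, we may assume in (a) that $\bY^*$ is drawn from $g_k$.

For the $L_1$ distance put $A=\{g_k>g_a\}$. Since
$\int(I_A\circ\pi_a)g_k\,dx=\int_Ag_a\,dx$, we have
$\int ug_k\,dx=\|g_k-g_a\|/2>\eps/2$. As $|u|\le1$, Hoeffding's inequality
bounds the probability in (a) by $\exp\{-(m\eps/4)^2/(2m)\}=q$. On each cell
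of $\pi_a$, the function $u$ has average zero and takes values in an
interval of length one. The probability in (b) is therefore at most
$\exp\{-2(m\eps/8)^2/m\}=q$.

For the Hellinger distance put
\[
\Gamma=\int\frac{(g_k-g_a)^2}{g_k+g_a}\,dx\ \ge\ H^2(g_k,g_a)\ >\ \eps^2 .
\]
From $\int u(g_k+g_a)\,dx=0$ and $\int u(g_k-g_a)\,dx=\Gamma$ we get
$\int ug_k\,dx=\Gamma/2$. Also $\int u^2g_k\,dx\le\Gamma$. Since
$e^x\le1+x+x^2$ for $|x|\le1$,
\[
\int e^{-u/4}g_k\,dx\ \le\ 1-\frac\Gamma8+\frac\Gamma{16}\ \le\ e^{-\eps^2/16}.
\]
By Markov's inequality the probability in (a) is at most
$e^{v/4-m\eps^2/16}=q$.

On a cell of $\pi_a$ where $g_a=0$ we have $u=0$. On any other cell,
\[
(1+u)^2=\frac{4g_k^2}{(g_k+g_a)^2}\le\frac{g_k}{g_a},
\]
and the right side has average one. So on every cell $2u+u^2$ has
nonpositive average, and $e^{u/2}\le1+(2u+u^2)/4$ has average at most one.
The probability in (b) is at most $e^{-v/4}=q$. \hfill$\Box$

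\medskip
The next lemma combines the covering argument behind the Hardy--Littlewood
maximal inequality with iterative reweighting, as in \cite{LitWar94,Cla95}.
The maximal inequality controls a typical position $j$, and the reweighting
turns this into control of every position.

\begin{lem}\label{weights}
Let $\xi$ be an error pattern independent of $W$. For every $1\le j\le N$,
\[
\PP\{j\in B(W,\xi)\}\le13q .
\]
\end{lem}

\noindent\textbf{Proof:}
Fix $w$ and $\xi$, and take a minimal family of intervals satisfying
(\ref{bad}) whose union is $B(w,\xi)$. If three intervals share a point, one
of them is covered by the other two. So no point lies in more than two
members of the family, and
\[
\sum_{i\in B(w,\xi)}w_i\ \le\ 4\sum_{i=1}^Nw_i\xi_i .
\]
By Lemma \ref{tests}(a), $\E\,\xi_i\le2q$. Hence each round multiplies the
expected total weight by at most $1+8q$.

Run $R$ rounds, and let $Z$ be the number in which $w_j$ is doubled. The
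final value of $w_j$ is $2^Z$, so Jensen's inequality gives
\[
2^{\E Z}\ \le\ \E\,2^Z\ \le\ N(1+8q)^R .
\]
The vector $W$ is distributed as the weight vector at the start of a
uniformly chosen round. Therefore
\begin{equation}\label{rounds}
\PP\{j\in B(W,\xi)\}=\frac{\E Z}{R}\ \le\ \frac{\log_2N}{R}+\frac{8q}{\log2},
\end{equation}
which is at most $13q$. \hfill$\Box$

\begin{lem}\label{onescale}
Suppose that $\rho(f,g_\tau)\le\eps/64$ for some $0\le\tau\le b_n$, and that
the check sample is drawn from $f$. Then
\[
\PP\{\rho(\hat g(\eps),g_\tau)>\eps\}\ \le\ 27\,e^{-m\eps^2/128}.
\]
\end{lem}

\noindent\textbf{Proof:}
If $N=0$ then $\rho(g_0,g_\tau)\le\eps$ and there is nothing to prove.
Assume that $N\ge1$, which forces $\eps<2$. Let $j$ be the largest index
with $k_j\le\tau$. Put $j'=j+1$ if $j<N$ and $a_{j+1}<\tau$, and put $j'=j$
otherwise. By the definitions in Step 1, both $g_{k_j}$ and $g_{k_{j'}}$ are
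within $\eps$ of $g_\tau$. It is thus enough to bound
$\PP\{\hat\jmath\notin\{j,j'\}\}$. Note that
\[
k_i\le\tau\ \mbox{ for }i\le j,\qquad a_i\ge\tau\ \mbox{ for }i>j' .
\]

For a sample $\bY$ define $e^-,e^+\in\{0,1\}^N$ by
\[
e_i^-=I\{i\le j,\ T_i(\bY)\le v\},\qquad
e_i^+=I\{i>j',\ T_i(\bY)\ge v/2\}.
\]
Let $\mathcal E$ be the set of pairs $(W,\bY)$ for which $j\in B(W,e^-)$ or
$j'+1\in B(W,e^+)$.

\smallskip
\emph{The vote succeeds outside $\mathcal E$.} Let
$(W,\bY)\notin\mathcal E$, and compute the votes from any sample that
differs from $\bY$ in at most $v/8$ places. Each $T_i$ changes by at most
$v/4$. Hence $\sigma_i\ge1-2e_i^-$ for $i\le j$, and $\sigma_i\le2e_i^+-1$
for $i>j'$. By (\ref{bad}),
\begin{align*}
S_j-S_l&\ \ge\ \sum_{i=l+1}^{j}W_i(1-2e_i^-)\ >\ 0&&\mbox{for }l<j,\\
S_l-S_{j'}&\ \le\ \sum_{i=j'+1}^{l}W_i(2e_i^+-1)\ <\ 0&&\mbox{for }l>j'.
\end{align*}
Thus $\hat\jmath\in\{j,j'\}$.

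\smallskip
\emph{The set $\mathcal E$ is unlikely under $g_\tau$.} Let $\bY$ be drawn
from $g_\tau$, independently of $W$. The functions $u_1,\ldots,u_j$ are
constant on the cells of $\pi_\tau$, and $g_\tau$ and $\hmu_n$ give these
cells the same mass. So $(T_i(\bY))_{i\le j}$ has the same joint law as
$(T_i(\bY^*))_{i\le j}$, and $e^-$ is stochastically dominated by $\xi$.

For $i>j'$, condition on the cells of $\pi_{a_i}$ that contain
$Y_1,\ldots,Y_m$. These determine $e_1^+,\ldots,e_{i-1}^+$, because
$k_{i-1}\le a_i$. Since $a_i\ge\tau$, the points are conditionally
independent and uniform on their cells. Lemma \ref{tests}(b) gives
\[
\PP\{e_i^+=1\mid e_1^+,\ldots,e_{i-1}^+\}\le q .
\]
It follows that $e^+$ is stochastically dominated by
$(\beta_1,\ldots,\beta_N)$, and hence by $\xi$. The set $B(w,\xi)$ increases
with $\xi$, so two applications of Lemma \ref{weights} yield
\begin{equation}\label{clean}
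\PP_{g_\tau}(\mathcal E)\le26q ,
\end{equation}
where the subscript indicates the density of the sample.

\smallskip
\emph{Passing from $g_\tau$ to $f$.} Write $g=g_\tau$ and
$\eta=\rho(f,g)\le\eps/64$. Suppose that $\tilde f$ is a density with
$\|f-\tilde f\|\le2\alpha$. Samples from $f$ and $\tilde f$ can be coupled
so that their coordinates differ independently, each with probability at
most $\alpha$. The number $M$ of differences then satisfies
$\E\,e^M\le e^{2m\alpha}$. By the first part of the proof,
\begin{equation}\label{couple}
\PP_f\{\hat\jmath\notin\{j,j'\}\}\ \le\
\PP_{\tilde f}(\mathcal E)+e^{2m\alpha-v/8}.
\end{equation}

For the $L_1$ distance take $\tilde f=g$ and $\alpha=\eta/2$. The last term
in (\ref{couple}) is at most $e^{-m\eps/64}\le e^{-m\eps^2/128}$, and
(\ref{clean}) completes the proof.

For the Hellinger distance put $f'=\min(f,4g)$, $\alpha=1-\int f'dx$ and
$\tilde f=f'+\alpha g$. Where $f>4g$ we have $f\le4(\sqrt f-\sqrt g)^2$, so
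$\alpha\le4\eta^2$. The last term in (\ref{couple}) is at most
$\exp\{m\eps^2/512-m\eps^2/64\}\le e^{-m\eps^2/128}$. Moreover, $\tilde f$
vanishes where $g$ does, and
\[
\int\frac{(\tilde f-g)^2}{g}\,dx=\int\frac{(f'-g)^2}{g}\,dx-\alpha^2
\ \le\ 9\int(\sqrt{f'}-\sqrt g)^2dx\ \le\ 9\eta^2 .
\]
The Cauchy--Schwarz inequality and (\ref{clean}) now give
\[
\PP_{\tilde f}(\mathcal E)\ \le\ \big((1+9\eta^2)^m\cdot26q\big)^{1/2}
\ \le\ 6\,e^{-m\eps^2/128}.
\]
Inserting both bounds in (\ref{couple}) proves the lemma. \hfill$\Box$

\medskip\noindent
\textbf{Proof of Theorem \ref{thm1}:}
Choose $\tau$ with $\rho(g_\tau,f)=\eta_n$, and let
$s_0=\lceil32m\eta_n^2+t+4\rceil$. We claim that with probability at least
$1-e^{-t}$,
\begin{equation}\label{three}
\rho(\phi_n^*,g_\tau)\le3\eps_{s_0}.
\end{equation}
If $s_0>\bar s$ this is trivial, as $\rho\le2\le\eps_{\bar s}$. Otherwise,
note that $\eps_s\ge64\eta_n$ for $s\ge s_0$. By Lemma \ref{onescale}, the
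inequalities
\[
\rho(\hat g(\eps_s),g_\tau)\le\eps_s,\qquad s_0\le s\le\bar s,
\]
all hold except with probability at most
$27\sum_{s\ge s_0}e^{-s}\le43e^{-s_0}\le e^{-t}$. When they hold, $s_0$
satisfies the condition in (\ref{scheme}). Hence $\hat s\le s_0$ and
$\rho(\phi_n^*,\hat g(\eps_{s_0}))\le2\eps_{s_0}$, which gives
(\ref{three}). Finally,
\[
\eta_n+3\eps_{s_0}\ \le\ \eta_n+3\sqrt{4096\eta_n^2+128(t+5)/m}
\ \le\ 193\eta_n+34\sqrt{(t+5)/m}.
\]
Thus the error is stochastically dominated by the right side with $t$
replaced by a standard exponential variable. The bound on the mean follows
from Jensen's inequality, since $34\sqrt6<84$. \hfill$\Box$

\medskip\noindent
\textbf{Proof of Corollary \ref{cor1}:}
For fixed $k$, Scheff\'e's lemma gives $\|\hh_{n,k}-f\circ\pi_k\|\to0$ as
$n\to\infty$. Also $\|f\circ\pi_k-f\|\to0$ as $k\to\infty$. Since
$b_n\to\infty$, it follows that $\eta_n\to0$ for either distance. For an
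ergodic process, condition on the path and note that $\E\,\eta_n\to0$ by
bounded convergence. \hfill$\Box$

\medskip\noindent
\textbf{Remark:} The auxiliary randomization can be removed. Replace
$\hat\jmath$ by a median of its conditional distribution given the data.
Since $\{j,j'\}$ is an interval, this at most doubles the bound of Lemma
\ref{onescale}, and Theorem \ref{thm1} holds with $t+6$ and $90$ in place of
$t+5$ and $84$. Alternatively, for the $L_1$ distance one may keep the
randomization and cap $R$ at $\lceil m^2\log_2(2N)\rceil$. By (\ref{rounds})
this adds at most $2/m^2$ to the bound in Lemma \ref{onescale}, and at most
$4/m$ to the bound on the expected error. The number of operations is then
polynomial in $n$, $m$, $b_n$ and $d$.

\section{Proof of Theorem \ref{thm2}}\label{PT2}

As in \cite{AdaNob98,NMK98}, we make uniformly distributed data imitate a
succession of oscillating densities. Here the amplitude of the oscillation
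is $\kappa=1/(2\sqrt m)$, which is too small for the check sample to detect
reliably.

Let $p=(p_1,p_2,\ldots)$ with $0\le p_k\le2^{-k}$. For each $k$ let
$Z_k(1),Z_k(2),\ldots$ be a Markov chain on $\{-1,1\}$ that starts from the
uniform law and is redrawn from that law with probability $p_k$ at each
step. The chains are independent. Given all of them, choose the binary
digits of $X_1,X_2,\ldots\in[0,1]$ independently, in such a way that
$\zeta_k(X_i)$ has mean $\kappa Z_k(i)$. Let $Q(p)$ be the law of $\{X_i\}$,
and let $Q^\pm(p,k)$ be its law when the chain $Z_k$ is replaced by the
constant $\pm1$. We use three properties of these stationary laws.

\begin{enumerate}
\item[(i)] The marginal density of $Q(p)$ is $1$, and that of $Q^\pm(p,k)$
is $1\pm\kappa\zeta_k$. If every coordinate of $p$ is positive, these
processes are ergodic. Indeed, each is a factor of a product of mixing
Markov chains and an i.i.d.\ process.
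\item[(ii)] If $p_k=0$, then $Q(p)$ is the equal mixture of $Q^+(p,k)$ and
$Q^-(p,k)$.
\item[(iii)] The probabilities under $Q(p)$ and $Q(p')$ of an event
determined by $X_1,\ldots,X_n$ differ by at most $n\sum_k|p_k-p_k'|$. This
follows by coupling the times at which the chains are redrawn.
\end{enumerate}
In addition, by the Cauchy--Schwarz inequality, replacing a check sample
from $1\pm\kappa\zeta_k$ by a uniform one changes the probability of any
event by at most
\begin{equation}\label{tv}
\tfrac12\big((1+\kappa^2)^m-1\big)^{1/2}\ \le\
\tfrac12\big(e^{1/4}-1\big)^{1/2}\ <\ 0.27 .
\end{equation}

If (\ref{lower}) holds for some $Q^\pm(p,k)$ with positive $p$, we have the
required process. Suppose that it holds for none of them. Start with
$p_k=2^{-k}$ for all $k$, and with $n_0=1$ and $k_0=0$. At stage $j\ge1$
choose $k_j>k_{j-1}$ such that
\begin{equation}\label{far}
n_{j-1}2^{-k_j}\le2^{-j}/10 .
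\end{equation}
By assumption there is an $n_j>n_{j-1}$ such that, under each of the laws
$Q^\pm(p,k_j)$ with its own check sample, $\phi_{n_j}$ is within $\kappa/2$
of $1\pm\kappa\zeta_{k_j}$ with probability greater than $3/4$. As
$\|\kappa\zeta_{k_j}\|=\kappa$, the event
\[
G_j=\{\|\phi_{n_j}-1\|\ge\kappa/2\}
\]
has probability greater than $3/4$ in both cases. Now reduce $p_{k_j}$ to
$\min\{2^{-k_j},1/(10n_j)\}$. By (ii), (iii) and (\ref{tv}), the probability
of $G_j$ under the new $Q(p)$ with a uniform check sample exceeds
$0.75-0.27-0.1=0.38$.

Each coordinate of $p$ is changed at most once, so the construction has a
limit $p^*$ with positive coordinates. By (iii) and (\ref{far}), the stages
after the $j$th change the probability of $G_j$ by at most
$n_j\sum_{i>j}2^{-k_i}\le0.1$. Hence every $G_j$ has probability greater
than $1/4$ under $Q(p^*)$, and this ergodic process satisfies (\ref{lower}).

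For the last assertion, let $P_n(\bx)$ be the probability in (\ref{lower})
conditional on the path $\bx$. Fatou's lemma gives $\E\limsup_nP_n\ge1/4$.
So $\limsup_nP_n\ge1/4$ on a set of paths of positive probability, and this
set meets $\Omega(f)$. \hfill$\Box$

\section{Proofs of Theorems \ref{thm3} and \ref{thm4}}\label{PT3}

The lower bounds use the splicing argument of \cite{NMK98}, which we put in
the form of a locking lemma in the sense of Blum and Blum \cite{BluBlu75}.

\medskip\noindent
\textbf{Definition:} Let $\by$ be a finite string of length $|\by|\ge1$, and
let $U$ be a convex set of probability measures that is open for $D$. The
\emph{tube} $\T(\by,U)$ consists of the stationary sequences that begin with
$\by$, satisfy $\hmu_n\in U$ for all $n\ge|\by|$, and have their limiting
density in $U$.

\begin{lem}\label{lock}
Let $\T(\by,U)$ be a nonempty tube.
\begin{enumerate}
\item[(a)] The tube meets $\Omega(g)$ for every density $g\in U$.
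\item[(b)] Let $f\in U$ be a density, and let $G$ be a set of strings that
contains all sufficiently long prefixes of each sequence in $\Omega(f)$.
Then there is a nonempty tube $\T(\by',U')\subseteq\T(\by,U)$ with
$f\in U'$, such that $G$ contains every prefix of length at least $|\by'|$
of every sequence in $\T(\by',U')$.
\end{enumerate}
\end{lem}

\noindent\textbf{Proof:}
(a) Take $\bx$ in the tube, with limiting density $h$, and take any
$\bz\in\Omega(g)$. The sequence $(x_1,\ldots,x_n,z_1,z_2,\ldots)$ lies in
$\Omega(g)$. The distance from its empirical measure at time $n+l$ to
$(nh+lg)/(n+l)$ is at most
\[
D(\hmu_n(\bx),h)+\frac{l}{n+l}\,D(\hmu_l(\bz),g).
\]
This tends to zero uniformly in $l$ as $n\to\infty$. The segment from $h$ to
$g$ is a compact subset of the open set $U$, so for large $n$ the spliced
sequence lies in the tube.

(b) Suppose that the claim is false. Let $U_0=U$ and
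$U_j=\{\mu\in U:D(\mu,f)<1/j\}$ for $j\ge1$, and put $\by_0=\by$. Given a
nonempty tube $\T(\by_{j-1},U_{j-1})\subseteq\T(\by,U)$, use (a) to choose
$\bx\in\Omega(f)$ in it. For a long enough prefix $\by'$ of $\bx$, with
$|\by'|>|\by_{j-1}|$, we have
\[
\bx\in\T(\by',U_j)\subseteq\T(\by_{j-1},U_{j-1}).
\]
By assumption, some sequence in $\T(\by',U_j)$ has a prefix $\by_j\notin G$
of length at least $|\by'|$. Then $\T(\by_j,U_j)$ is nonempty and is
contained in $\T(\by',U_j)$, so the construction continues.

The strings $\by_j$ are prefixes of one infinite sequence, whose empirical
measures lie in $U_j$ from time $|\by_j|$ on. This sequence belongs to
$\Omega(f)$ and has infinitely many prefixes outside $G$, a contradiction.
\hfill$\Box$

\medskip
When no tube is specified below, the lemma is applied with an arbitrary
$\by$ and with $U$ the set of all probability measures. In the upper bounds
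we write $\hh_n=\hh_{n,b_n}$. Since $D(\hh_n,\hmu_n)\le2^{-b_n}$, we have
$D(\hh_n,f)\to0$ for $\bx\in\Omega(f)$. There are only countably many
possible histograms, so the choices made below are measurable.

\medskip\noindent
\textbf{Proof of Theorem \ref{thm3}:}
For the upper bound, let $\phi_n^*$ be the Hellinger version of the scheme
(\ref{scheme}), and put $r=56\sqrt{t/m}$. Among the $g\in\F$ with
$H(g,\phi_n^*)\le r$, choose a density $f_n$ that minimizes $D(g,\hh_n)$ to
within $1/n$. If there is no such $g$, let $f_n$ be a fixed member of $\F$.
Put $\psi_n=\theta(f_n)$.

Let $f\in\F$ and $\bx\in\Omega(f)$. Since $t\ge3$, we have
$34\sqrt{(t+5)/m}<r$. As $\eta_n\to0$, Theorem \ref{thm1} shows that for
each large $n$ the event $H(f,\phi_n^*)\le r$ has probability at least
$1-e^{-t}$. On this event $f$ is one of the competing densities, so that
\[
H(f_n,f)\le2r,\qquad D(f_n,f)\le2D(\hh_n,f)+1/n .
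\]
The last bound is not random and tends to zero. Hence (\ref{acc}) holds for
every $c>\omega(2r)$.

For the lower bound put $r=\frac12\sqrt{t/m}\le1$, and suppose that some
scheme satisfies (\ref{acc}) with $2c<\omega(r)$. There is then an $f\in\F$
such that every $D$-neighborhood of $f$ contains a $g\in\F$ with
\begin{equation}\label{pair}
H(g,f)\le r\quad\mbox{and}\quad\ell(\theta(g),\theta(f))>2c .
\end{equation}
Let $G$ be the set of strings $(x_1,\ldots,x_n)$ for which
$\PP_f\{\ell(\psi_n,\theta(f))>c\}\le1.1e^{-t}$. Take the tube
$\T(\by',U')$ given by Lemma \ref{lock}(b). Choose $g\in\F\cap U'$
satisfying (\ref{pair}), and then a sequence in $\T(\by',U')\cap\Omega(g)$.
A long prefix of this sequence lies in $G$. By (\ref{acc}) it also satisfies
$\PP_g\{\ell(\psi_n,\theta(g))>c\}\le1.1e^{-t}$.

With this prefix fixed, the event $\{\ell(\psi_n,\theta(f))>c\}$ is a test
between $f$ and $g$ based on the check sample. Its two error probabilities
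add up to at most $2.2e^{-t}$. By Le Cam's inequality, that sum is at least
\[
\tfrac12\Big(\int\sqrt{fg}\,dx\Big)^{2m}\ \ge\ \tfrac12(1-r^2/2)^{2m}
\ \ge\ \tfrac12e^{-2mr^2}=\tfrac12e^{-t/2}.
\]
This is impossible, as $e^{t/2}>4.4$ for $t\ge3$. \hfill$\Box$

\medskip\noindent
\textbf{Proof of Theorem \ref{thm4}:}
Write $\Lambda(g)=\int g\log g\,dx$ for a density $g$ on $[0,1]$. The upper
bound quantifies the familiar fact that weak convergence, together with
convergence of a strictly convex integral, implies strong convergence
\cite{Vis84}. For each integer $1\le l\le1+2K/\eps^2$, let $\phi_n^{(l)}$
minimize $D(g,\hh_n)$ to within $1/n$ among the densities $g$ on $[0,1]$
with $\Lambda(g)\le l\eps^2/2$.

Let $f\in\F_K$ and $\bx\in\Omega(f)$. Choose $l$ with
$(l-1)\eps^2/2\le\Lambda(f)<l\eps^2/2$, and put $f_n=\phi_n^{(l)}$. Then
$D(f_n,f)\to0$, so for fixed $k$ the step functions $f_n\circ\pi_k$ converge
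uniformly to $f\circ\pi_k$. By Pinsker's inequality,
\[
\|f_n-f_n\circ\pi_k\|^2\ \le\ 2\int f_n\log\frac{f_n}{f_n\circ\pi_k}\,dx
\ =\ 2\Lambda(f_n)-2\Lambda(f_n\circ\pi_k).
\]
Consequently
\[
\limsup_{n\to\infty}\|f_n-f\|\ \le\
\big(l\eps^2-2\Lambda(f\circ\pi_k)\big)^{1/2}+\|f\circ\pi_k-f\| .
\]
Fatou's lemma gives $\liminf_k\Lambda(f\circ\pi_k)\ge\Lambda(f)$. Letting
$k\to\infty$ shows that the left side is at most $\eps$.

For the lower bound, fix a list of schemes with the required property. Put
$\kappa=3\eps\le1$ and $N=\lfloor K/\kappa^2\rfloor$. We construct dyadic
step densities $f_0,\ldots,f_N$ with $\Lambda(f_i)\le i\kappa^2$, and nested
nonempty tubes $\T(\by_i,U_i)$ with $f_i\in U_i$. Start from $f_0=1$. Given
$f_i$, which lies in $\F_K$, let $G_i$ be the set of strings at which some
estimate in the list is within $4\eps/3$ of $f_i$. Apply Lemma
\ref{lock}(b) to $f_i$ and $G_i$, inside the previous tube if $i\ge1$, to
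obtain $\T(\by_i,U_i)$. If $i<N$, put
\[
f_{i+1}=f_i(1+\kappa\zeta_k),
\]
where $k$ is so large that $f_i$ is constant on the cells of $\pi_{k-1}$ and
$f_{i+1}\in U_i$. This is possible because $D(f_{i+1},f_i)\le2^{-k}$. The
inequality $\log(1+x)\le x$ gives
$\Lambda(f_{i+1})\le\Lambda(f_i)+\kappa^2$.

For $j>i$, averaging over the partition $\pi_k$ used to define $f_{i+1}$
sends $f_j$ to $f_{i+1}$ and fixes $f_i$. Hence
$\|f_j-f_i\|\ge\|f_{i+1}-f_i\|=3\eps$, and no estimate is within $4\eps/3$
of two of these densities. A long prefix of any sequence in the last tube
belongs to all of $G_0,\ldots,G_N$. The list therefore has at least
$N+1>K/(9\eps^2)$ members. \hfill$\Box$

\end{document}
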